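# Asymptotically Optimal Privacy-Preserving Release of GWAS Statistics for Unlinked SNPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Uhler, Slavković and Fienberg release the minor allele frequencies, $\chi^2$-statistics and $p$-values of $M$ SNPs under $\epsilon$-differential privacy by adding noise proportional to $M$. We determine the smallest possible error of these releases, including its leading constant. We consider a balanced case-control study of $N\to\infty$ individuals, with $\epsilon$ fixed and $N^{c}\le M\le N^{1-c}$. The SNPs are prespecified and independent, with genotype probabilities bounded away from zero. For smooth statistics of comparable scale, the optimal root mean square error is asymptotically $\sqrt{8M\log(N/M)}/\epsilon$ times the average influence of one individual. For unassociated SNPs this equals $4\sqrt{\pi M\log(N/M)/N}/\epsilon$ for $\chi^2$-statistics and $\sqrt{\pi M\log(N/M)/(2N)}/\epsilon$ for $p$-values. The lower bound holds for every mechanism, even one that knows the population and is only $(\epsilon,\delta)$-differentially private with $\delta\le(M/N)^2$. The matching mechanism is $\epsilon$-differentially private on all data sets. We do not claim that it is computationally efficient.

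## 1 Introduction

Since Homer et al. [13] showed that aggregate genotype data can reveal who contributed to them, the summary statistics of genome-wide association studies (GWAS) have been regarded as sensitive. Uhler, Slavković and Fienberg [23] proposed to publish them under differential privacy [9]. They calibrated Laplace noise for minor allele frequencies (MAFs), $\chi^2$-statistics and $p$-values. In each case the noise grows linearly with the number $M$ of single nucleotide polymorphisms (SNPs) released, and they found the perturbed $p$-values unusable. Later work allowed unequal numbers of cases and controls [26], and improved the selection of SNPs [16] and the power of individual tests [18]. We ask how small the error of these three releases can be made by any method.

On worst-case data, an error of order $M/\epsilon$ per allele count is necessary [12]. For independent SNPs the relevant scale is $\sqrt M/\epsilon$. Tracing arguments give lower bounds of this order [4, 10, 17], and $\epsilon$-differentially private mean estimators reach it up to logarithmic factors and sampling error [1, 3, 14]. These estimators target population parameters. When $M\ll N$, sampling error dominates their guarantees, which therefore do not say how closely a study's own statistics can be reproduced. Sharp constants in high dimension are known within the class of additive noise mechanisms, for Gaussian or approximate differential privacy [7, 25]. To our knowledge, neither the constant nor the logarithmic factor was known for the present problem.

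Our results concern prespecified, independent, common SNPs, with $\epsilon$ fixed and $N^{c}\le M\le N^{1-c}$.

- We prove a lower bound for all private mechanisms, valid at each such population separately. It exceeds the tracing bounds by the unbounded factor $\sqrt{\log(N/M)}$.
- We construct an $\epsilon$-differentially private mechanism that comes arbitrarily close to this bound, constant included. Its main step is an exponential mechanism whose normalizing constant uses a vanishing share of the privacy budget, instead of the usual half.
- We evaluate the optimum for MAFs, for the $\chi^2$-statistics and $p$-values of unassociated SNPs, and for the $\chi^2$-statistics of strongly associated SNPs.

The constant has an informal explanation. Under Gaussian noise, the privacy losses of the participants resemble a sample from some $\mathcal N(0,\mu^2)$. A mechanism in $M$ dimensions can correct roughly the $M$ most extreme ones. The others fill an interval of length $2\mu\sqrt{2\log(N/M)}$, and this length must not exceed $\epsilon$.

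Section 2 fixes the model and lists the standard results we use. Section 3 presents the mechanism. Section 4 proves the lower bound and compares the optimum with [23]. Section 5 treats strongly associated SNPs.

## 2 Main Definitions and Notation

A data set $D=(X_{ij})$ records the genotypes $X_{ij}\in\{0,1,2\}$ of $n=N/2$ cases and $n$ controls at $M$ SNPs. Let $d(D,D')$ be the number of individuals whose genotypes differ in $D$ and $D'$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

**Definition 2.1.** A mechanism $\mathcal K$ is *$(\epsilon,\delta)$-differentially private* if $\Pr(\mathcal K(D)\in E)\le e^\epsilon\Pr(\mathcal K(D')\in E)+\delta$ for all events $E$ whenever $d(D,D')=1$. It is *$\epsilon$-differentially private* if $\delta=0$.

Privacy is required on all data sets. Accuracy is measured under the following model.

**Standing assumptions.** The constants $\epsilon,b,c>0$ are fixed, $N\to\infty$, and $N^c\le M\le N^{1-c}$. The $X_{ij}$ are independent, with law $P_j$ for cases and $Q_j$ for controls. These laws may depend on $N$ and give every genotype probability at least $b$. We put
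$$L=\log(N/M),$$
which is of order $\log N$. The letter $C$ denotes constants independent of $N$, and $\tilde O$ hides powers of $\log N$. "With high probability" means with probability tending to one.

Let $t_j=(A_0,A_1,A_2,B_0,B_1,B_2)$ be the $3\times2$ table of SNP $j$, where $A_x$ counts cases and $B_x$ counts controls. Let $\mathcal B_j$ be the box of real tables within $3\sqrt{N\log N}$ of $\mathbb Et_j$ in every entry. For large $N$ it lies in $\Omega=[bn/2,2n]^6$. By Hoeffding's inequality, except with probability $N^{-10}$,
$$\max_j\|t_j-\mathbb Et_j\|_\infty\le2\sqrt{N\log N}.\tag{1}$$

A statistic is a real function $T$ of nonnegative tables, possibly depending on $N$. We wish to release $T(D)=(T(t_1),\dots,T(t_M))$.

**Definition 2.2.** For $t\in\mathcal B_j$, let $w_j(t)$ be the standard deviation of $\frac{\partial T}{\partial A_x}(t)$ for $x\sim P_j$, and let $w'_j(t)$ be that of $\frac{\partial T}{\partial B_x}(t)$ for $x\sim Q_j$. Both are set to zero outside $\mathcal B_j$. The *total influence* is
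$$W=\max_{0\le\lambda\le1}\ \sum_{j=1}^M\mathbb E\sqrt{\lambda w_j(t_j)^2+(1-\lambda)w_j'(t_j)^2}.$$

**Definition 2.3.** The statistic $T$ is *admissible* if it is twice continuously differentiable on $\Omega$ and
$$\|\nabla^2T\|\le C/N\ \text{ on }\Omega,\qquad \max_j|\nabla T(\mathbb Et_j)|\le C/\sqrt N,\qquad W\ge M/(C\sqrt N).$$

For admissible $T$ we have $|\nabla T(t)|\le C/\sqrt N+C|t-\mathbb Et_j|/N$ on $\mathcal B_j$. Hence $|\nabla T|\le C\sqrt{L/N}$ there, and $W$ is of order $M/\sqrt N$. We will show that the optimal Euclidean error is asymptotically
$$\rho_*=\frac{\sqrt{8L}}{\epsilon}\,W.$$

For each $j$, choose $\varphi_j:\{0,1,2\}\to\mathbb R^2$ with mean zero and identity covariance under $P_j$. Then $|\varphi_j|^2\le1/b$, and every function of the genotype is an affine function of $\varphi_j$. For a case $i$, put $\varphi_{ij}=\varphi_j(X_{ij})$ and $\varphi_i=(\varphi_{ij})_j\in\mathbb R^{2M}$. For controls, use $Q_j$ in the same way.

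We use six standard results.

**(F1)** [22] If $V(s,m)$ is jointly convex, then $s\mapsto\log\int e^{-V(s,m)}dm$ is concave.

**(F2)** [15] Suppose $\mathbb Ee^{\langle v,\theta\rangle}\le e^{\kappa|v|^2/2}$ for all $v$, and let $c_j\ge0$. With probability at least $1-e^{-z}$,
$$\textstyle\sum c_j\theta_j^2\le\kappa\big(\sum c_j+2\sqrt{z\sum c_j^2}+2z\max c_j\big).$$

**(F3)** [19] Let $Y=\sup_f\sum_lf_l(\xi_l)$ over a countable family, with independent $\xi_l$. Suppose each summand is centered and bounded by $\beta$, and each sum has variance at most $v$. Then
$$\Pr(Y\ge\mathbb EY+z)\le\exp\big(-z^2/(2v+4\beta\mathbb EY+3\beta z)\big).$$

**(F4)** [24, Theorem 4.6.1] For a fixed set $I$ of cases, $\|\sum_{i\in I}\varphi_i\varphi_i^T\|\le C(M+|I|+z)$ with probability at least $1-2e^{-z}$. This applies because the $\varphi_i$ are independent, isotropic and uniformly sub-Gaussian.

**(F5)** [11] If $S$ has variance one and is a sum of independent centered variables bounded by $\beta$, then $\Pr(S>z)/\bar\Phi(z)\to1$ uniformly as $(1+z^3)\beta\to0$ with $z\ge0$. Here $\bar\Phi$ is the standard normal tail.

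**(F6)** [2, Theorem 5.1] Take $n$ i.i.d. points in $\mathbb R^{3M}$ and put $\kappa=(M\log N)/N$. Except with probability $N^{-10}$, every half-space has empirical frequency within $C(\sqrt{p\kappa}+\kappa)$ of its probability $p$.

Finally, the following lemma balances the cases against the controls. Throughout, $\omega=1/(\sqrt N\log N)$, so that $M\omega=o(W)$.

**Lemma 2.4.** Let $\alpha_j,\beta_j$ be bounded random variables and $s_j=(\lambda\alpha_j^2+(1-\lambda)\beta_j^2+\omega^2)^{1/2}$, where $\lambda\in[0,1]$ maximizes $F=\sum_j\mathbb Es_j$. Then $\sum_j\mathbb E[\alpha_j^2/s_j]$ is at most $F$, and it is at least $F-M\omega$ if $\lambda>0$. The same holds for the $\beta_j$, with $\lambda<1$ in place of $\lambda>0$.

*Proof.* Put $F_1=\sum\mathbb E[(\alpha_j^2+\omega^2)/s_j]$ and $F_0=\sum\mathbb E[(\beta_j^2+\omega^2)/s_j]$. Then $F=\lambda F_1+(1-\lambda)F_0$ and $2\,dF/d\lambda=F_1-F_0$. At a maximizer, $F_0,F_1\le F$, with $F_1=F$ if $\lambda>0$ and $F_0=F$ if $\lambda<1$. Now use $0\le\omega^2/s_j\le\omega$. ∎

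## 3 Privacy-Preserving Methodology

We first give a mechanism for sums of vectors. We then show that it is accurate on genotype data, and reduce an admissible statistic to a sum. Fix $\eta\in(0,1/20)$. Constants may depend on $\eta$ unless stated otherwise.

### 3.1 Privacy-Preserving Release of Sums

Suppose individual $i$ contributes a vector $x_i\in\mathbb R^M$, which is a public function of that individual's genotypes. Let $\Theta\subset\mathbb R^M$ be a public compact convex set with $0$ in its interior.

For a fixed budget $\epsilon_0$, put $a=(1-5\eta)\epsilon_0/2$. Choose an odd $C^2$ function $\psi$ with bounded second derivative such that
$$0\le\psi'\le1,\qquad\psi(y)=y\ \text{ for }|y|\le a,\qquad|\psi|\le(1-4\eta)\epsilon_0/2.$$
Define
$$G_D(\theta)=\tfrac12|\theta|^2+\sum_i\psi(\langle\theta,x_i\rangle),\qquad V_D(m)=\max_{\theta\in\Theta}\{\langle\theta,m\rangle-G_D(\theta)\},$$
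$$Z(D)=\int_{\mathbb R^M} e^{-V_D(m)}dm,\qquad\bar Z(D)=\max_{D'}Z(D')\,e^{-\eta\epsilon_0d(D,D')},$$
$$\gamma(D)=\max_{\theta\in\Theta}\Big\|\sum_i\psi''(\langle\theta,x_i\rangle)\,x_ix_i^T\Big\|.$$
The integral is finite because $0$ is interior to $\Theta$. Without clipping and without the constraint $\Theta$, the density $e^{-V_D}/Z(D)$ would be standard Gaussian, centered at $\sum_i x_i$.

The construction is an exponential mechanism [20] built from clipped projections, an idea from robust mean estimation [5]. The envelope $\bar Z$ is modeled on smooth sensitivity [21], and the initial test on propose-test-release [8].

> **Algorithm 1: Differentially Private Release of a Sum**
>
> **Input:** The vectors $x_i$, the set $\Theta$ and the budget $\epsilon_0$.
> **Output:** A vector $m$, or the failure symbol $\perp$.
>
> 1. Add Laplace noise of scale $L^{-1/2}$ to $\gamma(D)$. If the result exceeds $1/4$, return $\perp$.
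> 2. With probability $1-Z(D)/\bar Z(D)$, return $\perp$.
> 3. Return $m$ drawn from the density $e^{-V_D}/Z(D)$.

**Theorem 3.1.** Suppose $|x_i|^2\le C/L$ for all possible genotypes. For large $N$, Algorithm 1 is $\epsilon_0$-differentially private. Moreover, suppose $\gamma=\gamma(D)\le1/2$. Then step 2 never fails, and the maximizer $\theta=\theta(m)$ in the definition of $V_D(m)$ has the following properties under step 3.

1. $\mathbb Ee^{\langle v,\theta\rangle}\le\exp\big(|v|^2/(2(1-\gamma))\big)$ for all $v$.
2. If $\theta$ is interior to $\Theta$, then $m=\sum_ix_i+\theta+\zeta$ with $|\zeta|\le\gamma|\theta|$. If also $\max_i|\langle\theta,x_i\rangle|\le a$, then $\zeta=0$.

*Proof.* Let $\gamma\le1/2$. Then $G_D$ is $(1-\gamma)$-strongly convex on $\Theta$. So $\theta(m)$ is unique, equals $\nabla V_D(m)$, and is $(1-\gamma)^{-1}$-Lipschitz. Thus
$$V_D(m-v)\le V_D(m)-\langle v,\theta(m)\rangle+\frac{|v|^2}{2(1-\gamma)}.$$
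Inserting this into $\int e^{-V_D(m-v)}dm=Z(D)$ proves property 1. This is the standard argument that a smooth potential has a sub-Gaussian gradient.

At an interior maximizer, $m=\nabla G_D(\theta)$. This gives property 2 with $\zeta=\sum_i(\psi'(\langle\theta,x_i\rangle)-1)x_i$, since $\zeta$ vanishes at $\theta=0$ and its Jacobian has norm at most $\gamma$.

*The normalizing constant.* Property 1 implies $\mathbb E\theta=0$ and $\mathbb E\langle\theta,x\rangle^2\le2|x|^2$. Since $|\psi(y)-y|\le y^2/a$, every possible contribution $x$ satisfies
$$|\mathbb E\psi(\langle\theta,x\rangle)|\le2|x|^2/a=O(1/L).\tag{2}$$
Let $D'$ be any data set and put $H=G_{D'}-G_D$. Define
$$V_s(m)=\max_{\theta\in\Theta}\{\langle\theta,m\rangle-G_D(\theta)-sH(\theta)\},\qquad f(s)=\log\int e^{-V_s(m)}dm.$$
As a maximum of affine functions, $V_s(m)$ is jointly convex in $(s,m)$. So $f$ is concave by (F1). Also $V_s(m)\ge V_D(m)-sH(\theta(m))$. Therefore, for $0<s\le1$,
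$$\log\frac{Z(D')}{Z(D)}\le\frac{f(s)-f(0)}s\le\frac1s\log\mathbb Ee^{sH(\theta)}.$$
As $s\to0$, the right side tends to $\mathbb EH(\theta)$, which is $O(d(D,D')/L)$ by (2). For large $N$ this is at most $\eta\epsilon_0d(D,D')$. Hence $\bar Z(D)=Z(D)$, and step 2 never fails.

*Privacy.* Now let $D$ be arbitrary, and let $q(D)$ be the probability of passing step 1. The sensitivity of $\gamma$ is $O(1/L)$. So for large $N$, both $\log q$ and $\log(1-q)$ have sensitivity at most $\eta\epsilon_0$.

The output density at $m$ is $q(D)e^{-V_D(m)}/\bar Z(D)$. The logarithms of its three factors have sensitivities at most $\eta\epsilon_0$, $(1-4\eta)\epsilon_0$ and $\eta\epsilon_0$, which sum to less than $\epsilon_0$.

It remains to consider $\perp$. If $\gamma(D)\le1/2$, then $\Pr(\perp)=1-q(D)$. Otherwise $q(D)\le e^{-\sqrt L/4}$. In both cases,
$$1-q(D)\le\Pr(\perp)\le e^{\eta\epsilon_0}(1-q(D))$$
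for large $N$. Thus $\log\Pr(\perp)$ has sensitivity at most $2\eta\epsilon_0$. ∎

### 3.2 Behavior on Genotype Data

Only individuals with $|\langle\theta,x_i\rangle|>a$ contribute to $\gamma$. The next lemma shows that there are few of them, simultaneously for all relevant directions. Let
$$\mathcal U=\{u\in(\mathbb R^2)^M:\ |u|\le1,\ \max_j|u_j|\le M^{-1/4}\},\qquad k=\lceil4M/(\eta^2L)\rceil.$$

**Lemma 3.2.** With high probability the following hold for the cases, and likewise for the controls.

1. For every $u\in\mathcal U$, fewer than $k$ cases satisfy $|\langle u,\varphi_i\rangle|>(1+\eta)\sqrt{2L}$.
2. For every set $I$ of cases, $\|\sum_{i\in I}\varphi_i\varphi_i^T\|\le C(M+|I|\log N)$.

*Proof.* Fix $k$ cases and a sign for each, and let $Y=\sup_{u\in\mathcal U}\langle u,\sum\pm\varphi_i\rangle$. Then
$$\mathbb EY\le\sqrt{2Mk}\le(\eta/2)k\sqrt{2L}.$$
Apply (F3) to a countable dense subset of $\mathcal U$, with summands indexed by $(i,j)$. Take $v=k$, $\beta=O(M^{-1/4})$ and $z=(1+\eta/2)k\sqrt{2L}$. For large $N$ this gives
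$$\Pr\big(Y>(1+\eta)k\sqrt{2L}\big)\le e^{-(1+\eta)kL}.$$
There are at most $(2en/k)^k=e^{(1+o(1))kL}$ choices of cases and signs, which proves statement 1. Statement 2 follows from (F4) with $z=(|I|+2)\log N$ and a union bound. ∎

To center the contributions we need rough private estimates of the genotype frequencies. The following lemma is an instance of the known reduction from robustness to privacy [1, 14].

**Lemma 3.3.** There is an $\eta\epsilon$-differentially private mechanism returning probability vectors $\tilde p_j,\tilde q_j$ such that, with high probability,
$$\sum_j\big(|\tilde p_j-P_j|^2+|\tilde q_j-Q_j|^2\big)=\tilde O(M/N).\tag{3}$$

*Proof.* The two groups are disjoint, so we treat them separately. Let $y_i\in\{0,1\}^{3M}$ hold the genotype indicators of case $i$, let $\bar y$ be their mean, and put $\ell=\lceil M\log^2N\rceil$. Call a sample of $n$ cases *regular* if $|\sum_{i\in I}(y_i-\bar y)|\le\ell\log N$ whenever $|I|\le\ell$.

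By (1), $|\bar y-\mathbb E\bar y|=\tilde O(\sqrt{M/N})$. By Lemma 3.2, $|\sum_{i\in I}(y_i-\mathbb Ey_i)|\le C\ell\sqrt{\log N}$ for $|I|\le\ell$. So the observed sample is regular with high probability.

The candidates are the means of regular samples, of which there are at most $(n+1)^{3M}$. Score a candidate by the distance from the observed sample to the nearest regular sample with that mean. Select one with probability proportional to $\exp(-\eta\epsilon\cdot\text{score}/2)$. This is $\eta\epsilon$-differentially private [20].

If the observed sample is regular, the selected mean $\bar y'$ has score at most $\ell$, except with probability $(n+1)^{3M}e^{-\eta\epsilon\ell/2}=o(1)$. Regularity of both samples then gives $n|\bar y-\bar y'|\le2\ell\log N+\ell|\bar y-\bar y'|$. Since $\ell=o(n)$, we get $|\bar y-\bar y'|=\tilde O(M/N)$. ∎

Given functions $g_j,g_j'$ on $\{0,1,2\}$, we use the contributions
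$$x_{ij}=\begin{cases}g_j(X_{ij})-\mathbb E_{\tilde p_j}g_j&\text{for a case }i,\\ g'_j(X_{ij})-\mathbb E_{\tilde q_j}g'_j&\text{for a control }i.\end{cases}\tag{4}$$
Put $\nu=a/((1+2\eta)\sqrt{2L})$, where $a$ is the clipping level for the budget in use.

**Lemma 3.4.** Suppose that (3) and the conclusions of Lemma 3.2 hold. Suppose that $\max_j\operatorname{Var}_{P_j}g_j\le C/(LM)$ and that every $\theta\in\Theta$ satisfies
$$\|\theta\|_\infty\le\log N,\qquad\sum_j\theta_j^2\operatorname{Var}_{P_j}g_j\le\nu^2.$$
Assume the same for $g_j'$ under $Q_j$. Then $\gamma(D)=O(1/L)$.

This statement is deterministic, so $g_j$, $g'_j$ and $\Theta$ may depend on earlier releases.

*Proof.* For a case, write $x_{ij}=\langle\beta_j,\varphi_{ij}\rangle+o_j$, where $|\beta_j|^2=\operatorname{Var}_{P_j}g_j$. The offsets satisfy $|o_j|\le C|\beta_j||\tilde p_j-P_j|$, so $\sum_j o_j^2=\tilde O(1/N)$ by (3). Hence, for $\theta\in\Theta$,
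$$\langle\theta,x_i\rangle=\nu\langle u,\varphi_i\rangle+\tilde O(\sqrt{M/N}),\qquad u=(\theta_j\beta_j/\nu)_j\in\mathcal U.$$
For large $N$, therefore, $\psi''(\langle\theta,x_i\rangle)\ne0$ forces $|\langle u,\varphi_i\rangle|>(1+\eta)\sqrt{2L}$. Fewer than $k$ cases qualify. Their total contribution to $\gamma$ is at most
$$C\max_j|\beta_j|^2\,(M+k\log N)+Ck\sum_jo_j^2=O(1/L).$$
The controls are treated in the same way. ∎

### 3.3 Privacy-Preserving Release of Admissible Statistics

We linearize $T$ at a private pilot table and spend nearly the whole budget on the linear term. Let $\mu=\nu/(1+\eta)$, with $\nu$ computed for the budget $(1-7\eta)\epsilon$. Thus $\mu=(1-O(\eta))\epsilon/\sqrt{8L}$, with an absolute implied constant.

> **Algorithm 2: Differentially Private Release of $M$ Statistics**
>
> **Input:** The data set $D$, the statistic $T$ and the parameters $\epsilon,\eta,b$.
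> **Output:** A vector $R\in\mathbb R^M$. If any step fails, $R=0$.
>
> 1. Obtain $\tilde p_j,\tilde q_j$ from Lemma 3.3. Fail if an entry is below $b/2$.
> 2. For each of the six cells, run Algorithm 1 with budget $\eta\epsilon$ and $\Theta=[-\log N,\log N]^M$. In (4), use the indicator of that cell divided by $\sqrt M\log^2N$, and zero for the other group. Undo the scaling and centering to obtain pilot tables $\tilde t_j$. Fail unless all lie in $\Omega$.
> 3. Let $\hat w_j$ and $\hat w_j'$ be the standard deviations of $\frac{\partial T}{\partial A_x}(\tilde t_j)$ under $\tilde p_j$ and of $\frac{\partial T}{\partial B_x}(\tilde t_j)$ under $\tilde q_j$. Let $\hat s_j,\hat F$ be the quantities of Lemma 2.4 for these numbers, and put
> $$\sigma_j^2=\mu^{-2}\big[\hat F\hat s_j+\eta M(\hat w_j^2+\hat w_j'^2)\big],\qquad v_j=\hat w_j^2/\sigma_j^2,\qquad v_j'=\hat w_j'^2/\sigma_j^2.$$
> 4. Run Algorithm 1 with budget $(1-7\eta)\epsilon$, using $g_j(x)=\sigma_j^{-1}\frac{\partial T}{\partial A_x}(\tilde t_j)$, $g'_j(x)=\sigma_j^{-1}\frac{\partial T}{\partial B_x}(\tilde t_j)$ and
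> $$\Theta=\Big\{\theta:\ \|\theta\|_\infty\le\log N,\ \ \max\Big(\sum v_j\theta_j^2,\sum v'_j\theta_j^2\Big)\le(1+\eta)\mu^2\Big\}.$$
> 5. With $m$ the output of step 4, release
> $$R_j=T(\tilde t_j)+\big\langle\nabla T(\tilde t_j),\,(n\tilde p_j,n\tilde q_j)-\tilde t_j\big\rangle+\sigma_jm_j.$$

**Theorem 3.5.** For large $N$, Algorithm 2 is $\epsilon$-differentially private. Under the standing assumptions, if $T$ is admissible, then with high probability
$$|R-T(D)|\le(1+C_0\eta)\rho_*,$$
where $C_0$ does not depend on $\eta$.

*Proof.* *Privacy.* Lemma 2.4 and the definition of $\sigma_j$ give, whatever the earlier outputs,
$$\sum_jv_j\le\mu^2,\qquad\max_jv_j\le\mu^2/(\eta M),\tag{5}$$
and likewise for $v'_j$. The entries of $\tilde p_j,\tilde q_j$ are at least $b/2$, so $|x_i|^2\le2\mu^2/b$ in step 4 for all possible genotypes. In step 2, $|x_i|\le\log^{-2}N$. Theorem 3.1 therefore applies to every run, and the budgets sum to $\epsilon$.

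*The pilot tables.* Assume (1), (3) and the conclusions of Lemma 3.2. In step 2 we have $\sum_j\theta_j^2\operatorname{Var}g_j\le\log^{-2}N=o(1/L)$ on $\Theta$. So Lemma 3.4 applies, and each run succeeds with high probability.

By property 1 of Theorem 3.1 and a union bound, with high probability $\|\theta\|_\infty<\log N$ and $|\langle\theta,x_i\rangle|\le a$ for all $i$. Property 2 then gives
$$\max_j\|\tilde t_j-t_j\|_\infty\le\sqrt M\log^3N=o(\sqrt N).\tag{6}$$
In particular, $\tilde t_j\in\mathcal B_j$.

*The noise scales.* By (3), variances under $\tilde p_j$ and $P_j$ agree up to a factor $1+o(1)$, uniformly in $j$. Together with (6) and the Hessian bound, this gives $\hat w_j=(1+o(1))w_j(t_j)+o(N^{-1/2})$, and likewise for $\hat w_j'$.

The pairs $\sqrt N(w_j(t_j),w_j'(t_j))$ are independent and have bounded fourth moments. Chebyshev's inequality therefore gives, with high probability,
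$$\sum_j(\hat w_j^2+\hat w_j'^2)\le CM/N,\qquad\hat F=(1+o(1))W,$$
with $C$ independent of $\eta$. For the second statement we apply it on a grid of values of $\lambda$, noting that each summand changes by at most $|\lambda-\lambda'|^{1/2}(w_j+w_j')$ between $\lambda$ and $\lambda'$. Consequently,
$$\sum_j\sigma_j^2\le(1+C\eta)\frac{W^2}{\mu^2},\qquad\max_j\sigma_j^2\le\frac{CL}{M}\cdot\frac{W^2}{\mu^2},\tag{7}$$
again with $C$ independent of $\eta$.

*The final release.* By (5) and the comparison of variances, Lemma 3.4 applies to step 4. So $\gamma=O(1/L)$, and the run succeeds with high probability.

Apply property 1 and (F2), with $z=\log N$, to the weights $v_j$, $v_j'$, $\sigma_j^2$ and $1$. With high probability, $\theta$ is interior to $\Theta$, $|\theta|^2\le2M$, and $\sum\sigma_j^2\theta_j^2\le(1+C\eta+o(1))W^2/\mu^2$.

Property 2, Taylor's theorem and (6) give
$$R_j-T(t_j)=\sigma_j\theta_j+\sigma_j\zeta_j+\tilde O(M/N).$$
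By (7), the vector of middle terms has norm at most $\gamma|\theta|\max_j\sigma_j=O(L^{-1/2})\,W/\mu$. The vector of remainders has norm $\tilde O(M^{3/2}/N)=o(W)$. Since $W/\mu=(1+O(\eta))\rho_*$, the claim follows. ∎

## 4 Evaluation of Methodology: A Matching Lower Bound

### 4.1 A Lower Bound for Every Mechanism

As in tracing attacks [4, 10], we correlate an individual's genotypes with the error of the release. Those arguments use the mean of this score. We use its two far tails, which we determine for every possible output by uniform convergence and a leave-one-out calculation.

**Theorem 4.1.** Under the standing assumptions, let $T$ be admissible. Let $R\in\mathbb R^M$ be the output of any $(\epsilon,\delta)$-differentially private mechanism with $\delta\le(M/N)^2$. The mechanism may depend on the $P_j$ and $Q_j$. Then, for every fixed $\eta\in(0,1/2)$,
$$\Pr\big(|R-T(D)|\le(1-\eta)^2\rho_*\big)\to0.$$

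*Proof.* Put
$$\rho=(1-\eta)\rho_*,\qquad\mu_0=\frac W\rho=\frac{\epsilon}{(1-\eta)\sqrt{8L}},\qquad z=\Big(1-\frac\eta2\Big)\sqrt{2L},\qquad\tau=\frac{N^{c/8}\rho}{\sqrt M}.$$
Note that $\rho$ is of order $M\sqrt{L/N}$, and that $\sqrt{M/N}\le\tau=\tilde O(N^{-3c/8})$ for large $N$.

*Step 1: the direction of attack.* Let $\lambda$ and $s_j=s_j(t_j)$ be given by Lemma 2.4 for $w_j(t_j)$ and $w'_j(t_j)$. We regard $s_j$ as a function of the table. Define
$$h_j(t)=\mathbb E_{x\sim P_j}\Big[\varphi_j(x)\frac{\partial T}{\partial A_x}(t)\Big]\quad\text{on }\mathcal B_j,$$
and $h_j=0$ elsewhere, so that $|h_j|=w_j$. On $\mathcal B_j$, both $h_j$ and $s_j$ are $O(1/N)$-Lipschitz, and $s_j\ge\omega$. Hence $h_j/s_j$ is $\tilde O(1)$ everywhere and $\tilde O(N^{-1/2})$-Lipschitz on $\mathcal B_j$.

For an output $r$, let $e_j=T(t_j)-r_j$ and let $[e_j]$ be its truncation to $[-\tau,\tau]$. Put
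$$u_j=\frac{[e_j]}{\rho}\cdot\frac{h_j(t_j)}{s_j(t_j)},\qquad J=\max\big(|u|,\ |e|/\rho\big).$$
Define $u'$ analogously for the controls. Then $\lambda|u|^2+(1-\lambda)|u'|^2\le|e|^2/\rho^2$. So if $|e|\le(1-\eta)\rho$, then either $\lambda>0$ and $|u|\le1-\eta$, or $\lambda<1$ and $|u'|\le1-\eta$.

By symmetry, it suffices to assume $\lambda>0$ and show that $\Pr(J\le1-\eta)\to0$ at $r=R$. In this case Lemma 2.4 gives
$$\sum_j\mathbb E\big[w_j(t_j)^2/s_j(t_j)\big]=(1+o(1))W.\tag{8}$$

We pad $u$ to a unit vector. Give each case a further $M$ independent random signs, which the mechanism does not see, and append them to $\varphi_i$ to form $\xi_i\in\mathbb R^{3M}$. When $|u|\le1$, append $M$ entries equal to $\sqrt{(1-|u|^2)/M}$ to form $\bar u$. All entries of $\bar u$ are $\tilde O(M^{-3/8})$. By (F5), a fresh copy $\xi$ of $\xi_i$ satisfies
$$\Pr(\pm\langle\bar u,\xi\rangle>y)=(1+o(1))\bar\Phi(y),\qquad0\le y\le\sqrt{2L},\tag{9}$$
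uniformly over all such $\bar u$.

*Step 2: a typical event.* For a case $i$, let $t_j^i$ be the table in which that individual's genotype indicator is replaced by its mean $P_j$. Define $e^i,u^i,\bar u^i,J^i$ from these tables. For fixed $r$, they do not depend on individual $i$.

Let $\mathcal G$ be the event that the following three statements hold.

- Inequality (1) holds, and the signs of each case sum to at most $\sqrt M\log N$ in absolute value.
- For every case $i$,
$$\sum_j\langle h_j(t_j^i),\varphi_{ij}\rangle^2/s_j(t_j^i)=(1+o(1))W.\tag{10}$$
- Every half-space of probability $p\ge(M/N)^{1-\eta/2}$ contains a fraction $(1+o(1))p$ of the $\xi_i$.

The terms in (10) are independent and $\tilde O(N^{-1/2})$. Since $t^i_j$ is independent of $\varphi_{ij}$, their means are $\mathbb E[(w_j^2/s_j)(t_j^i)]$, which differ from the terms of (8) by $\tilde O(1/N)$. Hoeffding's inequality and (F6) therefore give $\Pr(\mathcal G^c)\le N^{-3}$, for suitable deterministic $o(1)$ terms. The event $\mathcal G$ does not involve $r$.

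*Step 3: leaving one individual out.* On $\mathcal G$, Taylor's theorem gives, for every $r$,
$$e_j-e_j^i=\langle h_j(t_j^i),\varphi_{ij}\rangle+O(1/N)=\tilde O(N^{-1/2}).$$
Hence $|e-e^i|/\rho$ and $|u-u^i|$ are $\tilde O(M^{-1/2})$. In particular, $|J-J^i|\le\kappa:=M^{-1/3}$.

Suppose also that $J,J^i\le1$. The Lipschitz bound on $h_j/s_j$ gives
$$\rho\langle u-u^i,\varphi_i\rangle=\sum_j\big([e_j]-[e_j^i]\big)\frac{\langle h_j(t_j^i),\varphi_{ij}\rangle}{s_j(t_j^i)}+\tilde O(\tau M/\sqrt N).$$
The last term is $o(W)$. Since $|e|\le\rho$, at most $4MN^{-c/4}$ indices have $|e_j|>\tau/2$. These contribute $o(W)$ both here and in (10). At all other indices, neither truncation is active. So the right side is $(1+o(1))W$ by (10).

The padded coordinates contribute at most $\sqrt{2|u-u^i|}\log N=o(\mu_0)$ to $\langle\bar u-\bar u^i,\xi_i\rangle$. Thus, uniformly in $i$ and $r$,
$$Y_i:=\langle\bar u^i,\xi_i\rangle=\langle\bar u,\xi_i\rangle-(1+o(1))\mu_0.\tag{11}$$
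The vector $\bar u$ is the same for all $i$. So on $\mathcal G$ the scores $Y_i$ have the tails of a normal sample with mean $-\mu_0$.

*Step 4: privacy balances the two tails.* Take $r=R$. Fix $y\le1-2\kappa$ and let $E_i=\{J^i\le y+\kappa\}$. Let $\xi$ be an independent copy of $\xi_i$, and condition on $\xi$, $\xi_i$ and the other individuals. The conditions
$$J^i\le y+\kappa,\qquad\langle\bar u^i,\xi_i\rangle<-z,\qquad\langle\bar u^i,\xi\rangle>z$$
then describe a fixed set of outputs. Apply Definition 2.1 to this set, replacing individual $i$ by the individual encoded in $\xi$. Averaging, and exchanging the names of $\xi$ and $\xi_i$, we obtain
$$\Pr\big(E_i,\ Y_i<-z,\ \langle\bar u^i,\xi\rangle>z\big)\le e^\epsilon\Pr\big(E_i,\ Y_i>z,\ \langle\bar u^i,\xi\rangle<-z\big)+\delta.$$
On both sides, $\xi$ is independent of everything else. Integrating it out by (9) gives
$$\Pr(E_i,\ Y_i<-z)\le(e^\epsilon+o(1))\Pr(E_i,\ Y_i>z)+2\delta/\bar\Phi(z).\tag{12}$$

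*Step 5: conclusion.* Let $\pi(y)=\Pr(J\le y)$, and average (12) over the cases. We use two facts about normal tails. First, $\bar\Phi(z+o(1))=(M/N)^{(1-\eta/2)^2+o(1)}$, so the half-space property of $\mathcal G$ applies at these thresholds. Second, $z\mu_0$ is bounded, so a shift of $o(\mu_0)$ changes these tails by a factor $1+o(1)$.

On $\mathcal G\cap\{J\le y\}$, every $E_i$ holds. By (9) and (11), the fraction of cases with $Y_i<-z$ is then $(1+o(1))\bar\Phi(z-\mu_0)$.

In the other direction, on $\mathcal G$ any $E_i$ implies $J\le y+2\kappa\le 1$. The fraction of cases satisfying both $E_i$ and $Y_i>z$ is then at most $(1+o(1))\bar\Phi(z+\mu_0)$. Therefore
$$\bar\Phi(z-\mu_0)\,\pi(y)\le(e^\epsilon+o(1))\,\bar\Phi(z+\mu_0)\,\pi(y+2\kappa)+O\big(N^{-3}+\delta/\bar\Phi(z)\big).$$
The normal hazard rate at $x$ is at least $x$, so
$$\frac{\bar\Phi(z-\mu_0)}{\bar\Phi(z+\mu_0)}\ge e^{2z\mu_0}\ge e^{(1+\eta/2)\epsilon}.$$
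Also, $N^{-3}$ and $\delta$ are both $o(\bar\Phi(z)^2)$. Hence, uniformly in $y\le1-2\kappa$,
$$\pi(y)\le e^{-\eta\epsilon/4}\,\pi(y+2\kappa)+o(1).$$
Iterate this $\lfloor\eta/(2\kappa)\rfloor$ times, starting from $y=1-\eta$. The number of iterations tends to infinity and the errors sum geometrically. So $\pi(1-\eta)\to0$. ∎

### 4.2 Optimal Error for MAFs, $\chi^2$-Statistics and $p$-Values

Since $\eta$ is arbitrary, Theorems 3.5 and 4.1 identify $\rho_*/\sqrt M$ as the *optimal root mean square error*. Any fixed multiple of it greater than one is attained with probability tending to one. No fixed multiple less than one is attained with probability bounded away from zero.

**Corollary 4.2.** Under the standing assumptions, the optimal root mean square errors are those in the last column of Table 1. Here $\bar s$ is the average over $j$ of the standard deviation of the genotype under $P_j$.

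*Table 1. Asymptotic root mean square error for $M$ prespecified SNPs, with $L=\log(N/M)$. The Laplace column uses the sensitivities stated in [23], before any projection onto the range of the statistic.*

| Statistic | Further condition | Laplace mechanism | Optimum |
|---|---|---|---|
| MAF of the cases | none | $\dfrac{2\sqrt2\,M}{\epsilon N}$ | $\dfrac{\bar s\sqrt{8ML}}{\epsilon N}$ |
| $\chi^2$-statistic | $P_j=Q_j$ for all $j$ | $\dfrac{4\sqrt2\,M}{\epsilon}$ | $\dfrac4\epsilon\sqrt{\dfrac{\pi ML}{N}}$ |
| $p$-value $e^{-\chi^2/2}$ | $P_j=Q_j$ for all but $o(M)$ SNPs | $\dfrac{\sqrt2\,e^{-2/3}M}{\epsilon}$ | $\dfrac1\epsilon\sqrt{\dfrac{\pi ML}{2N}}$ |

*Proof.* For MAFs, take $T=(A_1+2A_2)/\sqrt N$, which is $\sqrt N$ times the MAF of the cases. It is linear, $w_j'=0$, and $W=(1+o(1))M\bar s/\sqrt N$.

With equal column totals, $\chi^2=\sum_x(A_x-B_x)^2/(A_x+B_x)$, where empty rows contribute zero. We use this formula for all tables. Writing $\Delta_x=(A_x-B_x)/(A_x+B_x)$, we have
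$$\frac{\partial\chi^2}{\partial A_x}=2\Delta_x-\Delta_x^2,\qquad\frac{\partial\chi^2}{\partial B_x}=-2\Delta_x-\Delta_x^2.\tag{13}$$
On $\Omega$, the Hessian is $O(1/N)$ and $|\nabla\chi^2|^2\le C\chi^2/N$.

Suppose $P_j=Q_j$. The gradient then vanishes at $\mathbb Et_j$. For an observed table in $\mathcal B_j$,
$$\Delta_x=\tilde O(N^{-1/2}),\qquad\sum_xP_j(x)\Delta_x=\tilde O(1/N),\qquad\sum_xP_j(x)\Delta_x^2=\big(1+\tilde O(N^{-1/2})\big)\frac{\chi^2}N.$$
So $w_j$ and $w_j'$ both equal $2\sqrt{\chi^2/N}+\tilde O(1/N)$.

By the central limit theorem, $\sqrt{\chi^2}$ converges in law to the distribution with density $re^{-r^2/2}$ on $r>0$, uniformly in $j$. Its second moment on $\mathcal B_j$ is bounded, and the limiting mean is $\sqrt{\pi/2}$. Thus $W=(1+o(1))M\sqrt{2\pi/N}$.

For $T=e^{-\chi^2/2}$, the bounds following (13) give $|\nabla T|\le C/\sqrt N$ and $\|\nabla^2T\|\le C/N$ on all of $\Omega$. So the $o(M)$ exceptional SNPs contribute $o(M/\sqrt N)$ to $W$. For the others, $w_j$ and $w'_j$ equal $e^{-\chi^2/2}\sqrt{\chi^2/N}+\tilde O(1/N)$. Since $\int_0^\infty r^2e^{-r^2}dr=\sqrt\pi/4$, we get $W=(1+o(1))M\sqrt\pi/(4\sqrt N)$.

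All three statistics are therefore admissible, and substituting $W$ into $\rho_*/\sqrt M$ gives the table. ∎

In particular, under these conditions $N^{1-c}$ $p$-values can be released together with vanishing root mean square error. On the other hand, the optimal error in an allele count, $\bar s\sqrt{8M\log(N/M)}/\epsilon$, increases with the size of the study, although the sensitivity of a count does not.

## 5 Extended Work: Strongly Associated SNPs

The simulations in [23] also use tables in which the case and control frequencies differ by a fixed amount. A case and a control then have different influences, and the maximum over $\lambda$ in Definition 2.2 matters. Let $\Delta_j(x)=(P_j(x)-Q_j(x))/(P_j(x)+Q_j(x))$.

**Corollary 5.1.** Under the standing assumptions, suppose that $\min_j|P_j-Q_j|$ is bounded away from zero. The optimal root mean square error of the $M$ $\chi^2$-statistics is
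$$\frac{\sqrt{8ML}}\epsilon\ \max_{0\le\lambda\le1}\frac1M\sum_j\sqrt{\lambda\operatorname{Var}_{P_j}(2\Delta_j-\Delta_j^2)+(1-\lambda)\operatorname{Var}_{Q_j}(2\Delta_j+\Delta_j^2)}.$$

*Proof.* Take $T=\chi^2/\sqrt N$. The derivative bounds of Definition 2.3 follow from (13). On $\mathcal B_j$, the quantities $Nw_j^2$ and $Nw_j'^2$ equal the two displayed variances up to $o(1)$.

The function $2\Delta_j-\Delta_j^2$ has the sign of $\Delta_j$ and at least its absolute value. Moreover, $\Delta_j$ takes both signs, and its largest absolute value is bounded away from zero. So the first variance is bounded away from zero, and $T$ is admissible. Now apply Theorems 3.5 and 4.1. ∎

The error $4\sqrt2M/\epsilon$ of the Laplace mechanism can therefore be reduced for such SNPs by a factor of order $\sqrt{M/L}$, and by no more.

## 6 Conclusion

For independent common SNPs, fixed $\epsilon$ and $N^c\le M\le N^{1-c}$, we have determined how far the three releases of [23] can be improved. For admissible statistics, a factor $M$ times the worst-case sensitivity is replaced by $\sqrt{8M\log(N/M)}$ times the average influence of an individual. Allowing $\delta\le(M/N)^2$ does not improve even the constant.

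The results are asymptotic. Some error terms decay only as a power of $1/\log N$, so we make no claim about a study of a given size. Our accuracy analysis does not cover linkage disequilibrium or the data-dependent selection of the most relevant SNPs. Algorithm 2 also maximizes over data sets, and we do not know whether the same constant can be attained in polynomial time.
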